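# A Few Tokens Are Enough in the Long Run: Matching Prompting with Activation Steering in Free Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt and a brief activation intervention both act at the start of generation. Zhu and Zhu showed that they can produce the same output in one attention head with the other states held fixed, and left open whether they can produce the same text. We study this question for complete pre-normalized softmax transformers of any depth, with rotary encodings and smooth activations, sampled at positive temperature with unbounded context.

Every such model has constants $K$ and $c>0$ with the following property. In any context of $n$ tokens, an appended prompt of up to $n^{1/2+c}$ tokens can be replaced by overwriting the keys, values and attention biases of $K$ tokens. The joint law of all text after position $n^{1+8c}$ changes by $O(n^{-c})$ in total variation.

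For inputs near a stable equilibrium of the generation dynamics, we identify what must be matched. Let $r$ count the eigenvalues of the model's feedback operator with real part above $1/2$, and suppose none has real part exactly $1/2$. Then $r$ tokens reproduce the lasting effect of any prompt of length $o(n)$, and one token suffices under a rank condition. For text that settles near this equilibrium, every lasting effect of a brief intervention is a change in the law of one $r$-dimensional statistic of the generated tokens.

The same threshold determines how long to steer. Suppose the equilibrium is globally attracting, with a simple real leading eigenvalue $\rho$, and the steering direction and target behavior are nondegenerate. If $\rho>1/2$, steering a small initial fraction of the text shifts the behavior by $\delta$ at the optimal KL cost, of order $\delta^{1/(1-\rho)}$ per token. Full steering costs order $\delta^2$, which is optimal if $\rho<1/2$. All results are asymptotic, with constants that depend on the weights.

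## 1 Introduction

A language model can be controlled through its context or through its activations. A prompt is supplied once, while a steering vector is usually added at every generated token [2]. Zhu and Zhu [1] found that this repetition is often unnecessary. Their Prefix Steering intervenes on a short initial span, sometimes a single token, and keeps much of the control of full steering with less damage to capability.

Their theory matches the output of one attention head at one query, and on an affine family of queries through it. They leave open whether the connection extends to the full model in free generation. They also ask whether the effect is carried by a belief-like state or by the generated tokens, and when continued steering is necessary. We take up these questions.

> **Research Questions**
>
> **Q1.** Can steering a few tokens reproduce the text distribution induced by a prompt, and what carries the effect afterward?
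>
> **Q2.** When does a brief intervention give a better control–capability trade-off than a continued one?

The first question has an apparent obstacle. A few tokens supply finitely many parameters, whereas a prompt affects every future query, and each mismatch feeds back through sampling. Our starting point is that most of the mismatch can be left in place. Sampling perturbs the averaged cache at position $t$ by about $t^{-1/2}$. A mismatch along a feedback eigenvalue $\lambda$ evolves like $t^{\lambda-1}$, so only the finitely many directions with $\operatorname{Re}\lambda>1/2$ stand out from this noise. We prove a transfer inequality that turns this picture into a bound on total variation. It applies even when the two caches initially differ by much more than the noise.

For the second question, we compare the effect of an intervention with its divergence from the unsteered model. An early change to the cache is cheap, because few tokens must be moved, but it has longer to decay. These two effects balance at eigenvalue $1/2$.

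Our contributions are as follows.

- For arbitrary weights and inputs, a fixed number of edited tokens reproduces the late text generated under any prompt of length up to $n^{1/2+c}$ (Theorem 1).
- Near a stable equilibrium with no eigenvalue on the threshold, we extend this to prompts of length $o(n)$. We give a rank condition for one token, a version for ordinary additive Prefix Steering, and a converse (Theorem 2).
- For text that settles near such an equilibrium, we identify the finite-dimensional state that carries all lasting effects (Theorem 3).
- For a globally attracting equilibrium with a simple leading eigenvalue and nondegenerate steering, we determine the optimal trade-off between small control and KL cost up to constants (Theorem 4).

## 2 Related Work

**Connecting prompting and activation steering.** The closest result is the fixed-state matching of [1]. Heyman and Vandeputte [3] train interventions to imitate prompts, and Mishra et al. [4] show that steered activations almost surely have no exact prompt preimage. Bigelow et al. [5] model prompting and steering as updates to a Bayesian belief. Our belief state is derived from the architecture. Zhou et al. [8] optimize steering schedules for diffusion language models in an idealized quadratic allocation problem.

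**Replacing context by a few cache entries.** Attention coresets [6] and attention matching [7] approximate attention outputs with a smaller cache. The latter also uses the per-entry attention bias that we use in Theorem 1. There the number of entries is traded against accuracy. Here it stays fixed as the error tends to zero, because we match only the late text.

**Long-run generation.** Blumer et al. [9] derive a mean-field equation for deep rotary transformers and prove convergence at high temperature. The frozen model and the equation in Section 3 are theirs, written in Hilbert-space coordinates. Taimeskhanov and Garreau [10] prove finite-length tracking bounds and analyze full steering for one layer without positional encoding. These works describe empirical frequencies, and equal limiting frequencies do not imply that two texts are indistinguishable. Xiang [11] bounds a prompt's influence along a fixed continuation. Lemma 1(a) is a version of that bound.

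**Probabilistic and dynamical tools.** The threshold $1/2$ is classical for fluctuations of urns [12, 13]. We use square-summability in the manner of Kakutani [14], the Poisson-equation and shadowing methods of stochastic approximation [15, 16], and volume contraction for dissipative systems [17]. Controlling finitely many modes while the others decay is the idea behind asymptotic coupling [18].

## 3 Background

**Transformer.** We consider a decoder-only transformer with a finite vocabulary $\mathcal V$, $L$ layers, any number of heads, residual connections and smooth MLPs. Every sublayer and the unembedding read an RMS-normalized input, with a positive stabilizing constant. Each softmax head is either *full*, attending to the whole past, or has a fixed window. Queries and keys at position $t$ are rotated by $R^t$, where $R$ is a head-specific orthogonal matrix, possibly the identity.

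Tokens are sampled indefinitely at a fixed positive temperature. Normalization bounds all queries, keys, values and logits, so every token always has probability at least some $p_0>0$.

**The cache as one vector.** Absorb the score scaling into the query and put $\psi(k)=(k^{\otimes i}/\sqrt{i!})_{i\ge0}$, so that $\langle\psi(q),\psi(k)\rangle=e^{\langle q,k\rangle}$. Define the *feature* of position $t$ and the *summary* of the cache by

$$
\Phi_t=\bigoplus_{\text{full heads}}\psi(R^tk_t)\otimes(1,v_t),
\qquad z_t=\frac1t\sum_{i<t}\Phi_i .
$$

Both lie in a Hilbert space $\mathcal H$. Pairing one head's component of $z$ with $\psi(q)$ gives its attention denominator and numerator, $(Z_z(q),N_z(q))$.

Fix a bound, at least $1$, on all queries, keys and values. Let $\mathcal K$ be the closed convex hull of all features whose keys and values obey this bound. It is compact. The rotations induce an orthogonal operator $U$ on $\mathcal H$ that preserves $\mathcal K$.

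**Mean-field dynamics.** Freeze the summary at $z$, so that every full head returns $N_z(q)/Z_z(q)$. The computation at position $t$ then depends only on $t$, $z$ and the last $w$ tokens $\xi_t$, for a constant $w$. It produces a feature $\varphi_t(z,\xi_t)$ and a transition matrix $P_t(z)$ on $\mathcal V^w$. Let $\pi_t(z)$ be the law of $\xi_t$ when this chain is started in the infinite past. Set

$$
f_t(z)=\sum_\xi\pi_t(z)(\xi)\,\varphi_t(z,\xi),
\qquad \bar f(z)=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}f_t(z).
$$

Appendix A verifies that these limits exist. In the time $\tau=\log t$, the summary approximately follows

$$
\dot z=\bar f(z)-z. \tag{1}
$$

An *equilibrium* is a point $z^*\in\mathcal K$ with $Uz^*=z^*=\bar f(z^*)$. Its *feedback operator* $A=D\bar f(z^*)$ is compact. It describes how a change in the cache changes what the model goes on to write into the cache. We call $z^*$

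- *stable* if every eigenvalue of $A$ has real part below $1$;
- *attracting* if it is stable and every solution of (1) in $\mathcal K$ converges to it;
- *noncritical* if no eigenvalue has real part exactly $1/2$.

Let $\Lambda$ be the spectral projection for the eigenvalues with real part above $1/2$. Its range $E$ has finite dimension, which we denote by $r$.

**Comparing interventions.** A *finite intervention* is a prompt, or any bounded change of activations and cache entries that ends by a fixed position. It may be random or adaptive. For two generation processes, $\mathrm{TV}_T$ is the total variation distance between the joint laws of all tokens after position $T$. Their *lasting distance* is $\mathrm{TV}_\infty=\lim_{T\to\infty}\mathrm{TV}_T$.

## 4 A Generation-Level View of Prompting and Steering

We first match a prompt by steering and then identify the state through which both act.

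### 4.1 Text-Distribution Matching: Conditions and Error Bounds

**Setup.** An input of $n-m$ tokens is followed by a prompt of $m\ge1$ tokens. When a cache edit replaces the prompt, generation still resumes at position index $n$. As in [1], the edit may depend on the input and the prompt. Once steering ends, each process samples its own text and all layers evolve freely.

**Theorem 1 (A fixed number of tokens).** *For every transformer in Section 3 there are constants $K,C,c>0$ such that the following holds. For every input and every prompt with $m\le n^{1/2+c}$, one can overwrite the cached keys and values of at most the last $K$ input tokens, and give each an additive attention bias, so that*

$$
\mathrm{TV}_T(\mathrm{steer},\mathrm{prompt})\le Cn^{-c}
\qquad\text{for all }T\ge n^{1+8c}.
$$

Appendix B.1 gives the construction. No assumption is made on (1), which may have several attractors or be chaotic. Intuitively, generation rapidly shrinks all but a bounded number of directions in the cache. A weighted selection of the prompt's own entries matches the remaining directions exactly.

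**Single-token and prefix steering.** Near an equilibrium we can use simpler interventions and handle longer prompts. Each intervention has a linear response map $B$.

A *value edit* adds a vector $u$ to the cached values of the final input token, in a chosen set of full heads. It changes the summary by $Bu/n$, where

$$
Bu=\bigoplus_h\psi(k^h)\otimes(0,u^h)
$$

and $k^h$ are that token's rotated keys. The heads may all belong to one layer. A displacement in [1] that lies in the kernel of the key projection is an edit of this kind.

*Prefix Steering* adds $\sum_i s_ih_i$ to the residual stream at a fixed layer, before normalization, over a span starting at the final input token. The directions $h_i$ are given and no positions are skipped. The steered network has a mean field $\bar f(z;s)$, and we put $B=\partial_s\bar f(z^*;0)$.

In either case, $B$ has *margin* $\sigma$ if $\|B\|\le1/\sigma$ and $\Lambda B$ has a right inverse on $E$ of norm at most $1/\sigma$. A positive margin exists exactly when $\operatorname{rank}(\Lambda B)=r$.

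**Theorem 2 (Matching near an equilibrium).** *Let $z^*$ be stable and noncritical, and let $\sigma>0$. There are $\delta_0,\gamma,C>0$ such that the following hold whenever $m\le\delta_0n$ and the mean feature of the input is within $\delta_0$ of $z^*$.*

*(a) If a single-token value edit has margin $\sigma$, then some $u$ with $\|u\|\le Cm$ gives*

$$
\mathrm{TV}_T(\mathrm{steer},\mathrm{prompt})\le C\left[\sqrt{\frac mn}+\frac m{\sqrt n}\Big(\frac nT\Big)^{\gamma}\right]
\qquad\text{for all }T\ge4n. \tag{2}
$$

*(b) Without any rank condition, (2) is attained by editing keys and values of the last $r$ input tokens.*

*(c) If the directions $h_i$ have margin $\sigma$, then (2) is attained by Prefix Steering with constant strengths $\|s\|\le1$ over at most $Cm$ tokens.*

*(d) Conversely, let $\bar\Phi$ be the mean feature of the prompt. If a value edit has $\|B\|\le1/\sigma$ and $\operatorname{dist}(\Lambda\bar\Phi,\operatorname{range}\Lambda B)\ge\sigma$, then every $u$ with $\|u\|\le m/\sigma$ leaves*

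$$
\mathrm{TV}_\infty(\mathrm{steer},\mathrm{prompt})\ge1-Cn/m^2 .
$$

Appendix B.2 gives the proof. Part (d) with $B=0$ shows that these matches are not explained by the model forgetting the prompt. Suppose $\sqrt n\ll m\ll n$ and $\|\Lambda\bar\Phi\|\ge\sigma$. An observer who starts reading arbitrarily late can then tell the prompted model from the unprompted one with probability tending to one. Yet the same observer cannot tell the prompt from the edit in (a) or (b).

### 4.2 What Carries the Effect of a Brief Intervention?

The operator $A$ is a sum of two terms. One differentiates $\varphi_t$ and describes propagation through activations. The other differentiates $\pi_t$ and describes propagation through sampled tokens. The first is nilpotent, since a layer's entries depend only on lower layers. A nonzero eigenvalue therefore requires feedback through tokens. The next theorem describes everything that this feedback preserves.

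A *tail event* is a measurable set of infinite texts that is unaffected by changing finitely many tokens. For a text, compute $z_t$ by letting the unsteered model read it.

**Theorem 3 (Belief state).** *Let $z^*$ be noncritical. There are $\delta_*>0$ and a statistic $W\in E\cong\mathbb R^r$ of the text, unaffected by changing finitely many tokens, with the following property. Put*

$$
\mathcal C=\Big\{\limsup_j\|z_{2^j}-z^*\|<\delta_*\Big\}.
$$

*Under any finite intervention, each tail event agrees on $\mathcal C$ with an event $\{W\in D\}$, up to a null set. If two finite interventions both produce texts in $\mathcal C$ almost surely, then*

$$
\mathrm{TV}_\infty=\mathrm{TV}\big(\mathrm{Law}(W),\mathrm{Law}'(W)\big).
$$

*If $z^*$ is attracting, this applies to every pair of finite interventions.*

Appendix B.3 gives the proof. In this regime the two mechanisms proposed in [1] coincide: there is a persistent state, and it is a function of the generated tokens. The function is the same for every prompt and every steering vector. When $z^*$ is attracting and $r=0$, no brief intervention leaves any lasting trace.

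If steering may take place later, the restrictions on the input and the prompt can be removed.

**Corollary 1 (Arbitrary inputs and prompts).** *Let $z^*$ be attracting and noncritical. For every input, every prompt and every $\epsilon>0$, a randomized edit of the keys and values of $r$ consecutive generated tokens, at a sufficiently late position, achieves $\mathrm{TV}_\infty(\mathrm{steer},\mathrm{prompt})\le\epsilon$.*

> **Takeaway.** Near a stable, noncritical equilibrium, reproducing a prompt's lasting effect means matching $r$ numbers. One token is enough when its values can move all of them.

## 5 The Control–Capability Frontier of Prefix Steering

**Measuring the trade-off.** Fix an input and a behavior score $\chi(\xi_t)$, enlarging $w$ if necessary. Let $\bar\chi(z)$ be its long-run mean in the model frozen at $z$. A *method* specifies, for each horizon $T=2^J$, an arbitrary law $Q_T$ for the continuation up to position $2T$. With $P$ the corresponding unsteered law, define

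$$
\mathrm{control}=\limsup_{T}\Big|\mathbb E_{Q_T}\frac1T\sum_{T\le t<2T}\chi(\xi_t)-\bar\chi(z^*)\Big|,
\qquad
\mathrm{cost}=\limsup_T\frac{\mathrm{KL}(Q_T\|P)}T .
$$

Control is measured on the second half of the text, well after a prefix has ended. Cost is the usual KL proxy for lost capability. A method is *horizon-free* if the $Q_T$ are marginals of one law. This includes full steering at any strength, and any adaptive policy that does not use $T$.

**Theorem 4 (How long to steer).** *Let $z^*$ be attracting. Suppose $A$ has an algebraically simple eigenvalue $\rho\in(0,1)\setminus\{1/2\}$ that exceeds the real parts of all others, with right and left eigenvectors $v_\rho,\ell_\rho$.*

*(a) Every method satisfies $\mathrm{control}\le C\,\mathrm{cost}^{\min\{1/2,\,1-\rho\}}$.*

*(b) Every horizon-free method satisfies $\mathrm{control}\le C\,\mathrm{cost}^{1/2}$. Full steering in a fixed direction with small strength $s$ has cost at most $Cs^2$. Its control is at least $|s|/C$ if its long-run score has nonzero derivative at $s=0$.*

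*(c) Suppose $\ell_\rho(\partial_s\bar f(z^*;0))\ne0$ and $D\bar\chi(z^*)v_\rho\ne0$. Fix a sufficiently small $s\ne0$. For all sufficiently small $\theta=2^{-k}$, Prefix Steering that stops at position $\theta T$ has*

$$
\mathrm{cost}\le C\theta,\qquad \mathrm{control}\ge c_s\,\theta^{1-\rho},
$$

*where $c_s>0$. The sign of $s$ selects the direction of the shift.*

Appendix B.4 gives the proof. Under these nondegeneracy conditions, the cost of achieving a small control $\delta$ has the following order.

| Leading eigenvalue | Best possible cost | Full steering | Optimal up to a constant |
|---|---|---|---|
| $\rho<1/2$ | $\delta^2$ | $\delta^2$ | Full steering |
| $\rho>1/2$ | $\delta^{1/(1-\rho)}$ | $\delta^2$ | Prefix Steering |

The prefix here is a small fraction of the text, rather than a fixed number of tokens. Appendix C shows that both rows occur on open sets of weights at every depth.

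> **Takeaway.** Under the assumptions of Theorem 4, stopping early beats full steering by an unbounded factor exactly when $\rho>1/2$. In that case no other method improves on a fixed direction, constant strength and hard cutoff by more than a constant.

## 6 Conclusion

We extended the connection between prompting and steering from one fixed attention computation to the law of freely generated text. A fixed number of edited tokens matches the late effect of a moderately long prompt in every model of our class. Near a stable, noncritical equilibrium, the feedback eigenvalues above $1/2$ specify what must be matched and what persists. Under global attraction and nondegeneracy, they also determine whether early steering is preferable.

We do not match the joint law of the text before the stated waiting times. Greedy decoding, which is used in the experiments of [1], and attention scores that grow with length are outside our model. Our constants depend on the exponential of the attention-score range, which is very large in trained networks [11]. The theorems therefore give no numerical guarantee at present context lengths. Estimating the leading feedback eigenvalues of trained models would test whether the same mechanism operates there.

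## Appendix A. Estimates for Free Generation

### A.1 Notation and setting

Constants $C$ may change from line to line. They never depend on positions, inputs or prompts unless stated.

On $\mathcal K$, attention denominators are bounded below for all queries obeying our bound. Choose $\epsilon_0>0$ so that this remains true on the open $\epsilon_0$-neighborhood $\Omega$ of $\mathcal K$. This set is bounded, convex and $U$-invariant.

A *run from $z\in\Omega$ at position $n\ge w$* starts with $z_n=z$ and an arbitrary *local state*, consisting of $\xi_n$ and the entries of the windowed heads. At position $t$, a full head with current rotated query $q$, rotated key $k$ and value $v$ returns

$$
\frac{tN_{z_t}(q)+e^{\langle q,k\rangle}v}{tZ_{z_t}(q)+e^{\langle q,k\rangle}},
$$

and the summary is updated by $(t+1)z_{t+1}=tz_t+\Phi_t$. This is the transformer's exact computation, and it remains meaningful when $z$ comes from no text.

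Since $\Phi_t\in\mathcal K$, we have $\|z_{t+1}-z_t\|\le C/t$ and $\operatorname{dist}(z_t,\mathcal K)\le(n/t)\operatorname{dist}(z,\mathcal K)$. The same dilution shows that, after a finite intervention, generation is a mixture of runs from some fixed position onward.

Take $w$ larger than the sum of all window lengths. The maps $\varphi_t$ and $P_t$ have bounded first and second derivatives on $\Omega$, uniformly in $t$. Over the last $w$ positions, the full-head outputs differ by $O(1/t)$ from those of the model frozen at $z_t$. Writing $\mathcal F_t$ for the history, we obtain, for $t\ge n+w$,

$$
\Phi_t=\varphi_t(z_t,\xi_t)+O(1/t),\qquad
\Pr(\xi_{t+1}=\cdot\mid\mathcal F_t)=P_t(z_t)(\xi_t,\cdot)+O(1/t). \tag{3}
$$

A product of $w$ consecutive transition matrices has all entries at least $p_0^w$. Long products therefore contract zero-sum row vectors geometrically. So do their first two derivatives, because derivatives of $P_t$ have zero row sums. Hence $\pi_t$ exists, and $\pi_t$ and $f_t$ have uniformly bounded first and second derivatives. For the same reason,

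$$
g_t(z,\xi)=\sum_{i\ge t}\big(\delta_\xi-\pi_t(z)\big)P_t(z)\cdots P_{i-1}(z)\,\varphi_i(z,\cdot)
$$

is uniformly bounded and Lipschitz in $z$. It solves the Poisson equation $g_t-P_tg_{t+1}=\varphi_t-f_t$.

The *deterministic recursion* is

$$
(t+1)y_{t+1}=ty_t+f_t(y_t). \tag{4}
$$

Let $F_n:\Omega\to\Omega$ send $y_n$ to $y_{2n}$. By Gronwall's inequality, its first two derivatives are bounded uniformly in $n$.

These facts also hold for the additively steered network, jointly in $(z,s)$ for $\|s\|\le1$. Normalization keeps its features in the same set $\mathcal K$.

### A.2 Comparing two runs

**Lemma 1 (Reading the same text).** *Consider runs from $z,z'$ at position $n$, and put $\delta=\|z-z'\|+1/n$.*

*(a) If they read the same tokens after position $n$, then $\|z_t-z_t'\|\le Cn\delta\,(1+\log(t/n))^L/t$.*

*(b) The KL divergence between the laws of their tokens after position $n$ is at most $C(1+n\delta^2)$. It is at most $Cn\delta^2$ if $\xi_n=\xi'_n$ and both have already run for $w$ steps.*

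*Proof.* Let $D_l(t)$ be the norm of the layer-$l$ component of $t(z_t-z'_t)$. The first $w$ steps change it by $O(1)$. The layer-$l$ component of $\varphi_t$ depends only on lower layers of the summary, so afterward (3) gives

$$
D_l(t+1)\le D_l(t)+\frac Ct\Big(1+\sum_{l'<l}D_{l'}(t)\Big).
$$

Induction on $l$ yields $D_l(t)\le Cn\delta(1+\log(t/n))^l$, proving (a).

Token probabilities are at least $p_0$. Whenever (3) applies to both runs with a common $\xi_t$, the next-token divergence is thus at most $C(\|z_t-z'_t\|+1/t)^2$. By (a), these terms sum to at most $Cn\delta^2$. The remaining steps number at most $w$ and contribute $O(1)$. There are none under the additional hypothesis. The chain rule for KL proves (b). ∎

**Lemma 2 (One doubling of length).** *In the same setting, let both runs sample freely. Let $y_t,y'_t$ solve (4) from $z,z'$, and put $\eta_t=z_t-y_t$ and $\eta'_t=z'_t-y'_t$.*

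*(a) For $n\le t\le2n$, $\ \mathbb E\|\eta_t\|^2\le C(t-n+1)/n^2$.*

*(b) The runs can be coupled so that $\mathbb E\|\eta_{2n}-\eta'_{2n}\|\le C\sqrt{\delta/n}$.*

*(c) For arbitrary local states, $\mathrm{TV}_{2n}\le C\sqrt n\,\delta$.*

*Proof.* **Step 1: isolate the noise.** Put $\hat g_t=g_t(z_t,\xi_t)$ and $\mu_{t+1}=\hat g_{t+1}-\mathbb E[\hat g_{t+1}\mid\mathcal F_t]$. For $t\ge n+w$, (3) and the Poisson equation give

$$
\Phi_t-f_t(z_t)=\hat g_t-\hat g_{t+1}+\mu_{t+1}+O(1/t).
$$

Summing, for $t\le2n$,

$$
t\eta_t=\sum_{i=n}^{t-1}\big(f_i(z_i)-f_i(y_i)\big)+\sum_{i=n}^{t-1}\mu_{i+1}+O(1). \tag{5}
$$

The $\mu_i$ are bounded martingale differences. Their orthogonality and Gronwall's inequality prove (a).

**Step 2: couple the tokens.** Couple the two next-token distributions maximally at every step. Let $a_t=\Pr(\xi_t\ne\xi'_t)$ and $d_t=\max_{n\le i\le t}\mathbb E\|z_i-z'_i\|$.

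From any pair of states, the next $w$ tokens agree with probability at least $p_0^w$. If $\xi_t=\xi'_t$ and $t\ge n+w$, they fail to agree with probability at most $C(\|z_t-z_t'\|+1/n)$. Thus $a_{t+w}\le(1-p_0^w)a_t+C(d_t+1/n)$. For some $\vartheta<1$, we obtain

$$
a_t\le C(\vartheta^{t-n}+d_t+1/n),\qquad
d_t\le C\delta+\frac Cn\sum_{i=n}^{t-1}(a_i+d_i),
$$

where the second inequality follows from the summary update and (3). Gronwall's inequality gives

$$
d_t\le C\delta,\qquad a_t\le C(\vartheta^{t-n}+\delta)\qquad(t\le2n). \tag{6}
$$

**Step 3: compare the noises.** Both $\mu_i$ and $\mu'_i$ are martingale differences for the joint history, and

$$
\mathbb E\|\mu_i-\mu_i'\|^2\le\mathbb E\|\hat g_i-\hat g_i'\|^2\le C(a_i+d_i).
$$

The two martingale sums in (5) therefore differ by at most $C\sqrt{n\delta}$ in $L^2$. Integrating $Df_i$ along the segments $[y_i,z_i]$ and $[y'_i,z'_i]$ gives

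$$
\|f_i(z_i)-f_i(y_i)-f_i(z_i')+f_i(y_i')\|\le C\|\eta_i-\eta_i'\|+C\|\eta_i\|\,\|y_i-y_i'\|.
$$

The last term has expectation at most $C\delta/\sqrt n$. Subtract the two versions of (5) and apply Gronwall's inequality. Since $1/n\le\delta\le C$, this proves (b).

**Step 4: compare the futures.** By (6), $\xi_{2n}\ne\xi'_{2n}$ has probability at most $C\delta$. On the complementary event, Lemma 1(b) and Pinsker's inequality bound the conditional distance by $C\sqrt n(\|z_{2n}-z'_{2n}\|+1/n)$. Taking expectations proves (c). ∎

### A.3 From deterministic orbits to text distributions

From now on, $t_j=2^jn$. A *deterministic orbit* is a sequence with $y_{j+1}=F_{t_j}(y_j)$, now indexed by doublings.

**Lemma 3 (Transfer inequality).** *Let $z,z'$ be within $\epsilon_0/2$ of $\mathcal K$, with deterministic orbits $y_j,y_j'$. Put $\Delta_j=y'_j-y_j$, and put $\eta_j=z_{t_j}-y_j$ for the run from $z$. For every $J\ge0$, the runs from $z$ and $z'$ satisfy*

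$$
\mathrm{TV}_{2t_J}\le C\Big[n^{-1/2}+\sqrt{t_J}\,\|\Delta_J\|+\sum_{j<J}\Big(\sqrt{\|\Delta_j\|}+\sqrt{t_j}\,\|\Delta_j\|\,\mathbb E\|\eta_j\|\Big)\Big].
$$

*Proof.* We may assume $\|\Delta_j\|<\epsilon_0/2$ for all $j\le J$, since otherwise the bound is trivial. Let hybrid $j$ follow the first run until $t_j$, add $\Delta_j$ to its summary, and then generate freely. Its summary remains in $\Omega$.

Hybrid $0$ differs from the second run only in its local state. Hybrid $J$ differs from the first run by the shift $\Delta_J$. By Lemma 2(c), these two comparisons contribute the first two terms.

To compare hybrids $j$ and $j+1$, condition on the history at $t_j$ and use the coupling of Lemma 2(b) until $t_{j+1}$. With $F=F_{t_j}$, their summaries then differ by

$$
F(z_{t_j}+\Delta_j)-F(z_{t_j})-F(y_j+\Delta_j)+F(y_j)
$$

plus a difference of noises. The displayed term has norm at most $C\|\Delta_j\|\|\eta_j\|$. The noise difference has expected norm at most $C\sqrt{(\|\Delta_j\|+1/t_j)/t_j}$. Lemma 2(c) at position $t_{j+1}$ now bounds the distance between the hybrids, on tokens after $2t_J$, by

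$$
C\big(\sqrt{t_j}\|\Delta_j\|\mathbb E\|\eta_j\|+\sqrt{\|\Delta_j\|}+t_j^{-1/2}\big).
$$

Summing over $j$ completes the proof. ∎

### A.4 Averaging and shadowing

Let $\bar F$ be the time-$\log2$ map of (1).

**Lemma 4 (Averaging the rotations).** *The limit $\bar f$ exists and has bounded first and second derivatives, and $F_n\to\bar F$ uniformly on $\mathcal K$. All the operators $Df_t(z)$ map the unit ball into one compact set. At an equilibrium, $A$ is compact and $DF_n(z^*)\to\Theta:=2^{A-I}$ in operator norm.*

*Proof.* A derivative of $f_t$ in a unit direction is a bounded linear combination of features and of derivatives of $(k,v)\mapsto\psi(k)\otimes(1,v)$. These are taken at bounded finite-dimensional arguments, in bounded directions. This proves the compact-set claim.

The closure of the powers of the joint rotation is a compact group $\Gamma$. It acts strongly continuously on $\mathcal H$ by orthogonal operators $U_g$. Scores depend on relative positions, so $f_t(z)=U^tf_0(U^{-t}z)$. By equidistribution, averages of a continuous Banach-valued function over $N$ consecutive powers converge to its Haar integral, uniformly in the starting point. Thus

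$$
\bar f(z)=\int_\Gamma U_gf_0(U_g^{-1}z)\,dg,
$$

with convergence uniform on $\mathcal K$, and the derivative bounds pass to $\bar f$. The map $g\mapsto U_gDf_0(z^*)U_g^{-1}$ is norm-continuous because $Df_0(z^*)$ is compact. Averages of $Df_t(z^*)$ therefore converge in norm to the compact operator $A$.

Cut $[n,2n)$ into windows of length $N$. On a window starting at $t$, (4) is an Euler step for (1) of size $N/t$, with error $(N/t)(o_N(1)+O(N/n))$. Apply Gronwall's inequality, and let $n\to\infty$ and then $N\to\infty$. This proves $F_n\to\bar F$. It also shows that the recursion from $z^*$ stays within $o(1)$ of $z^*$ up to position $2n$. The same argument applied to its linearization proves $DF_n(z^*)\to\Theta$. ∎

Now let $z^*$ be noncritical. Choose $\beta<2^{-1/2}<\alpha<1$ so that the spectrum of $\Theta$ avoids the closed annulus with these radii. There are $\beta'<\beta$ and $\alpha'>\alpha$ with

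$$
\|\Theta^k(I-\Lambda)\|\le C\beta'^{\,k},\qquad \|\Theta^{-k}\Lambda\|\le C\alpha'^{\,-k}\qquad(k\ge0). \tag{7}
$$

Given $\epsilon>0$, Lemma 4 and the second-derivative bound give $\delta_*<\epsilon_0/2$ and a power of two $n_*$ with the following property. For $n\ge n_*$, the map $F_n-\Theta$ is $\epsilon$-Lipschitz on the closed ball $\mathcal N$ of radius $\delta_*$ about $z^*$. Compose this map with the nearest-point projection onto $\mathcal N$, and call the result $M_n$. Then $G_n=\Theta+M_n$ is defined on all of $\mathcal H$ and equals $F_n$ on $\mathcal N$.

**Lemma 5 (Shadowing).** *Let $\epsilon$ be sufficiently small and $n\ge n_*$. Let $\zeta=(\zeta_j)$ have errors $e_j=\zeta_{j+1}-G_{t_j}(\zeta_j)$ with $\mathcal E=\sum_j\alpha^{-j}\|e_j\|<\infty$. For each $z\in\mathcal H$ there is a unique $S=S(z,\zeta)\in E$ such that the $G$-orbit from $y_0=z+S$ satisfies $\|y_j-\zeta_j\|=O(\alpha^j)$. It is continuous in $z$ and measurable in $\zeta$. With $C$ independent of $\epsilon$,*

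$$
\|y_j-\zeta_j\|\le C\omega_j,\qquad
\omega_j=\beta^j\|\zeta_0-z\|+\sum_{i<j}\beta^{j-i}\|e_i\|+\sum_{i\ge j}\alpha^{j-i}\|e_i\|, \tag{8}
$$

$$
\|S-\Lambda(\zeta_0-z)\|\le C\big(\epsilon\|\zeta_0-z\|+\mathcal E\big). \tag{9}
$$

*Proof.* We use the Lyapunov–Perron method. The difference $d_j=y_j-\zeta_j$ must satisfy $d_{j+1}=\Theta d_j+b_j$, where $b_j=M_{t_j}(\zeta_j+d_j)-M_{t_j}(\zeta_j)-e_j$. By (7), a sequence of size $O(\alpha^j)$ solves this with $y_0\in z+E$ exactly when

$$
d_j=\Theta^j(I-\Lambda)(z-\zeta_0)+\sum_{i<j}\Theta^{j-1-i}(I-\Lambda)b_i-\sum_{i\ge j}\Theta^{j-1-i}\Lambda b_i .
$$

Take any positive weight $\nu_j$ with $\beta\le\nu_{j+1}/\nu_j\le\alpha$. By (7), the two sums define an operator on $b$ of norm at most $C$ for the norm $\sup_j\|\cdot\|/\nu_j$, uniformly over such weights. For small $\epsilon$, the right side is therefore a contraction in $d$.

The weight $\alpha^j$ gives existence, uniqueness and continuity. Iterating the contraction gives measurability. The weight $\omega_j$ is also admissible, unless it vanishes, in which case $d=0$. It dominates $\|e_j\|$ and $\beta^j\|\zeta_0-z\|$ and is $O(\alpha^j)$, so it gives (8). Finally,

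$$
S-\Lambda(\zeta_0-z)=\Lambda d_0=-\sum_i\Theta^{-1-i}\Lambda b_i,
$$

and $\|b_i\|\le\alpha^i(C\epsilon\omega_0+\mathcal E)$. This proves (9). ∎

**The shadowing vector is a tail statistic.** Take $\zeta_j=z_{t_j}$. Changing finitely many tokens, or the intervention that precedes them, changes $\zeta_j$ by $O(j^L2^{-j})$ as $j\to\infty$, by Lemma 1(a). Here the constant may depend on the change. Since $\alpha>1/2$ and the $G_n$ are uniformly Lipschitz, this affects neither the finiteness of $\mathcal E$ nor the value of $S$. Hence $S(z,\zeta)$ is a tail function of the text alone, and we may evaluate it using a run's actual summaries. We set it to zero when $\mathcal E=\infty$.

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 1

We may assume that $n$ is large. Let $z\in\mathcal K$ be the prompted summary, and let $\kappa\ge2$ bound $\|DF_t\|$ for all $t$. Put $c=1/(128\log_2(2\kappa))$ and choose $J$ with $2^{J+1}\le n^{8c}<2^{J+2}$. Then

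$$
(2\kappa)^{2J}\le n^{1/8},\qquad 2t_J\le n^{1+8c}.
$$

**Step 1: all but boundedly many directions contract.** For a bounded operator $D$, let $s_i(D)=\inf\{\|D|_V\|:\operatorname{codim}V<i\}$, over closed subspaces $V$. We use Horn's inequality: $\prod_{i\le K}s_i(D)$ is submultiplicative in $D$ [17, Ch. V].

By (4),

$$
DF_t=\tfrac12I+\frac1{2t}\sum_{i=t}^{2t-1}Df_i(y_i)\,Dy_i .
$$

By Lemma 4, the second term maps the unit ball into a fixed compact set. It is therefore within $0.05$ of an operator of rank at most $N$, with $N$ independent of $t$ and of the base point. Hence $s_{N+1}(DF_t)\le0.55<2^{-3/4}$.

Choose $K\ge N$ with $\kappa^N0.55^{K-N}\le2^{-3K/4}$. Let $D$ be the derivative of $F_{t_{J-1}}\circ\cdots\circ F_{t_0}$ at $z$. Horn's inequality gives $s_K(D)\le2^{-3J/4}$. There is thus a subspace $V$ of codimension less than $K$ with $\|D|_V\|\le2\cdot2^{-3J/4}$.

**Step 2: match the remaining directions.** Apply Carathéodory's theorem to the prompt features in $\mathcal H/V$. It gives at most $K$ of them, and positive weights $a_i$ summing to $m$, such that

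$$
\Delta_0=\frac1n\Big(\sum_ia_i\Phi_i-m\bar\Phi\Big)\in V ,
$$

where $\bar\Phi$ is the prompt's mean feature. We have $z+\Delta_0\in\mathcal K$ and $\|\Delta_0\|\le Cn^{c-1/2}$.

Overwrite the full-head entries of the last input tokens with the selected entries, using the biases $\log a_i$. The steered summary is $z+\Delta_0+O(1/n)$, where the error comes from the overwritten entries. By Lemma 2(c), this error contributes $O(n^{-1/2})$ to the distance.

**Step 3: transfer the match.** We have $\|\Delta_j\|\le C\kappa^jn^{c-1/2}$ and, by Lemma 2(a), $\mathbb E\|\eta_j\|\le C\kappa^jn^{-1/2}$. The $J$-fold composition has second derivative at most $C\kappa^{2J}$. Taylor's theorem gives

$$
\sqrt{t_J}\|\Delta_J\|\le C\sqrt n\,2^{J/2}\big(2^{-3J/4}n^{c-1/2}+\kappa^{2J}n^{2c-1}\big)\le Cn^{-c}+Cn^{2c-3/8}.
$$

The sum in Lemma 3 is at most

$$
C\kappa^{J/2}n^{c/2-1/4}+C2^{J/2}\kappa^{2J}n^{c-1/2}\le Cn^{c/2-7/32}+Cn^{c-3/8}.
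$$

Since $c\le1/256$, every term is $O(n^{-c})$. ∎

### B.2 Proof of Theorem 2

**Step 1: control the fluctuations.** By stability, $\Theta$ is a strict contraction in an equivalent norm. For small $\epsilon$, so are the $G_n$, uniformly in $n$. Also $F_n(z^*)\to z^*$. Hence there is $\delta_2>0$ such that, for large $n$, a sequence stays in $\mathcal N$ if it starts within $\delta_2$ of $z^*$ and follows the maps $F_{t_j}$ with total error at most $\delta_2$.

For a run starting there, put $\hat e_j=z_{t_{j+1}}-F_{t_j}(z_{t_j})$ and $\hat{\mathcal E}=\sum_j\alpha^{-j}\|\hat e_j\|$. Lemma 2(a) and $\alpha>2^{-1/2}$ give

$$
\mathbb E\,\hat{\mathcal E}^2\le C/n. \tag{10}
$$

We have $\sup_j\|\eta_j\|\le C\hat{\mathcal E}$. This follows from contraction when $\hat{\mathcal E}\le\delta_2$, and from boundedness of $\Omega$ otherwise. Thus $\mathbb E\|\eta_j\|\le Cn^{-1/2}$ for all $j$.

**Step 2: a matching principle.** Let $B$ have margin $\sigma$. We claim that there are $C_1,\epsilon_1,\delta_1>0$ with the following property. Suppose $n\ge1/\delta_1$, the points $z,z'$ are within $\delta_1$ of $z^*$, and $\|z-z'\|\le\delta\le2\delta_1$. Let $Y$ be continuous on the ball $\|u\|\le C_1\delta$, with

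$$
\|Y(u)-z-Bu\|\le\epsilon_1\|u\|.
$$

Then, for some $u$ in this ball, runs from $Y(u)$ and $z'$ at position $n$ satisfy

$$
\mathrm{TV}_T\le C\big(\sqrt\delta+n^{-1/2}+\delta\sqrt n\,(n/T)^\gamma\big)\qquad(T\ge2n), \tag{11}
$$

where $\gamma=\log_2(1/\beta)-1/2>0$.

To prove this, let $B^+$ be the right inverse of $\Lambda B$, and let $\zeta$ be the deterministic orbit of $z'$. It stays in $\mathcal N$, so $\mathcal E=0$. For $u\in\operatorname{range}B^+$, (9) gives

$$
u+B^+S(Y(u),\zeta)=B^+\Lambda(z'-z)+O\big(\epsilon\delta+(\epsilon+\epsilon_1)\|u\|\big).
$$

Choose $C_1$ large, then $\epsilon$ and $\epsilon_1$ small, and then $\delta_1$ small. The left side maps the ball of radius $C_1\delta$ in $\operatorname{range}B^+$ continuously into itself. Brouwer's theorem gives a fixed point, at which $S(Y(u),\zeta)=0$.

The orbits of $Y(u)$ and $z'$ stay in $\mathcal N$, so by (8) they satisfy $\|\Delta_j\|\le C\delta\beta^j$. Apply Lemma 3 with the largest $J$ such that $2t_J\le T$. Step 1 and $\sqrt2\beta<1$ give (11).

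**Step 3: part (a).** Let $z$ be the sum of the input features divided by $n$. The prompted summary is $z'=z+m\bar\Phi/n$. Apply Step 2 with $Y(u)=z+Bu$ and $\delta=Cm/n$, and use the value edit $nu$.

**Step 4: part (b).** For each full head, put $o(q)=N_{z^*}(q)/Z_{z^*}(q)$. A perturbation $x\in\mathcal H$ affects the frozen model only through the full-head outputs. Differentiating these ratios gives

$$
\|Ax\|\le C\max_{\text{heads}}\sup_q\|N_x(q)-o(q)Z_x(q)\|, \tag{12}
$$

where $q$ ranges over the query ball.

Let $\mathcal S$ be the span of the single-head vectors $\psi(k)\otimes(0,u)$ with $\|k\|\le1$. The functions $e^{\langle q,k\rangle}$ with $\|k\|\le1$ span a dense subspace of the continuous functions on the query ball, since their derivatives at $k=0$ give all monomials. By (12), $A\mathcal S$ is dense in $A\mathcal H$. Therefore $A\Lambda\mathcal S=\Lambda A\mathcal S$ is dense in the finite-dimensional space $E$, and so equals it. As $A$ is invertible on $E$, we get $\Lambda\mathcal S=E$.

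Thus $r$ of the spanning vectors project to a basis of $E$. Give their rotated keys to the last $r$ input tokens. This moves the summary by $O(1/n)$. The joint value edit on these tokens has a positive margin that depends only on the model and $z^*$, so Step 2 applies.

**Step 5: part (c).** Let $n_1=n-m-1$ be the position of the final input token. Steer $k=Mm$ positions, where $M\ge2$ is an integer to be chosen, and put $n'=n_1+k$. For small $\delta_0$, we have $n\le n'\le2n_1$.

Let $Y_s$ be the value at $n'$ of the steered recursion (4) started from $z_{n_1}$. Let $z'$ be the value at $n'$ of the unsteered recursion started from the prompted summary at $n$. Then $\|z'-Y_0\|\le C_2m/n$, with $C_2$ independent of $M$.

Throughout the span, the recursions with strengths $s$ and $0$ differ by $O(k\|s\|/n)$ and lie within $O(\delta_0+k/n)$ of $z^*$. Averages of $\partial_sf_t(z^*;0)$ over $k$ consecutive positions tend to $B$, as in Lemma 4. Therefore

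$$
\Big\|Y_s-Y_0-\frac k{n'}Bs\Big\|\le\frac k{n'}\|s\|\Big(C\|s\|+C\delta_0+C\frac kn+o_k(1)\Big).
$$

Put $u=ks/n'$. The ball $\|u\|\le C_1C_2m/n$ corresponds to strengths $\|s\|\le2C_1C_2/M$. Choosing $M$ large and then $\delta_0$ small makes these strengths at most $1$ and meets the hypotheses of Step 2 at position $n'$.

By Lemma 2(a), the actual summaries at $n'$ are within $C\sqrt k/n$ of $Y_s$ and $z'$ in expectation. By Lemma 2(c), this adds at most $C\sqrt{m/n}$ to (11).

**Step 6: part (d).** Use $z,z'$ from Step 3, and put $z''=z+Bu/n$ and $\delta=m/n$. Then

$$
\|z'-z''\|\le C\delta,\qquad\|\Lambda(z'-z'')\|\ge\sigma\delta.
$$

Consider the tail statistic $X=S(z'',(z_{t_j})_j)$. If $\hat{\mathcal E}\le c'\delta$ for a small constant $c'$, the run stays in $\mathcal N$, so $\mathcal E=\hat{\mathcal E}$. In that event, (9) gives $\|X\|\le Cc'\delta$ for the steered run. For the prompted run, it gives $\|X\|\ge(\sigma-C\epsilon-Cc')\delta$.

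For small $\epsilon$ and $c'$, the threshold $\sigma\delta/2$ separates these two cases. By (10), each case fails with probability at most $C/(n\delta^2)=Cn/m^2$. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

Take $n=n_*$ and define $W=S(z^*,(z_{t_j})_j)$. Both $W$ and $\mathcal C$ depend only on the tail of the text. Summaries before the end of an intervention may be assigned arbitrary values.

**Step 1: $W$ determines the summary up to the sampling noise.** On $\mathcal C$, the errors $e_j$ eventually equal $\hat e_j=z_{t_{j+1}}-F_{t_j}(z_{t_j})$, and Lemma 2(a) gives $\mathbb E\|\hat e_j\|\le Ct_j^{-1/2}$. Hence $\mathcal E<\infty$ almost surely on $\mathcal C$.

Let $y_j(W)$ be the $G$-orbit of $z^*+W$. In (8), the initial term and the finitely many exceptional errors eventually contribute a random constant times $\beta^j=o(t_j^{-1/2})$. The terms involving $\hat e_i$ have total expectation $O(t_j^{-1/2})$, because $\beta<2^{-1/2}<\alpha$. Thus $\sqrt{t_j}\|z_{t_j}-y_j(W)\|$ is bounded in probability on $\mathcal C$.

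**Step 2: equal values of $W$ force equal tail events.** Choose one of two given interventions by a fair coin, and condition the resulting process on $\mathcal C$. There is nothing to prove if $\mathcal C$ is null. Draw two copies that are conditionally independent given $W$, and mark the second with tildes. By Step 1 and Fatou's lemma,

$$
\liminf_j\sqrt{t_j}\,\|z_{t_j}-\tilde z_{t_j}\|<\infty\qquad\text{almost surely}.
$$

Let $\mathcal A$ be a tail event. Let $p_j$ and $\tilde p_j$ be its probabilities under free generation from the two states at $t_j$. Lévy's zero–one law for the unconditioned process gives $p_j\to\mathbf 1_{\mathcal A}$ and $\tilde p_j\to\tilde{\mathbf 1}_{\mathcal A}$ almost surely. This remains true after conditioning on $\mathcal C$.

By Lemma 1(b) and data processing, the divergence between $\mathrm{Bernoulli}(p_j)$ and $\mathrm{Bernoulli}(\tilde p_j)$ is bounded along a subsequence. It would tend to infinity if the two limits differed. So the two indicators agree almost surely. The conditional variance of $\mathbf 1_{\mathcal A}$ given $W$ is therefore zero, which proves the first assertion.

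**Step 3: compute the lasting distance.** Apply reverse martingale convergence to the densities of the two laws with respect to their mixture. This shows that $\mathrm{TV}_\infty$ is their distance on the tail $\sigma$-field. If both give $\mathcal C$ probability one, Step 2 identifies that field with $\sigma(W)$, up to sets null for both. The formula follows.

**Step 4: the attracting case.** Stability and compactness give $\bar F^k\to z^*$ uniformly on $\mathcal K$. The summaries computed by the unsteered reader lie in $\mathcal K$. By Lemmas 1(a), 2(a) and 4, they satisfy $z_{t_{j+1}}-\bar F(z_{t_j})\to0$ almost surely. For each fixed $k$, it follows that $z_{t_{j+k}}-\bar F^k(z_{t_j})\to0$. Hence $z_{t_j}\to z^*$, so $\mathcal C$ has probability one. ∎

*Proof of Corollary 1.* Generate without the prompt up to a large position $n=2^j$, obtaining a summary $z$. Independently simulate the prompted model up to $n$, obtaining $z'$. Both tend to $z^*$ in probability. When both are sufficiently close to it, apply the edit from Steps 2 and 4 of Appendix B.2. Otherwise do nothing.

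In the first case, (11) bounds the conditional lasting distance by $C(\sqrt{\|z-z'\|}+n^{-1/2})$. Convexity of total variation and bounded convergence show that the unconditional lasting distance tends to zero as $n\to\infty$. ∎

### B.4 Proof of Theorem 4

Normalize $\ell_\rho(v_\rho)=1$, and write $\Psi_\tau$ for the flow of (1).

**Step 1: the rate of contraction.** The operators $e^{\tau(A-\rho I)}$ are bounded for $\tau\ge0$ and converge to $v_\rho\ell_\rho$. By stability and compactness, $\Psi_\tau(z)\to z^*$ exponentially fast, uniformly on $\mathcal K$. The variational equation is therefore a perturbation of $\dot x=(A-I)x$ by a coefficient with uniformly bounded integral. Gronwall's inequality and convexity of $\mathcal K$ give

$$
\operatorname{Lip}(\Psi_\tau|_{\mathcal K})\le Ce^{-(1-\rho)\tau}. \tag{13}
$$

**Step 2: the effect of a KL budget.** Draw the text from $Q_T$ and let $z_t$ be the summary of the unsteered model reading it. Let $D_T(t)$ be the divergence from $P$ of the text up to position $t$.

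By Pinsker's inequality, each conditional mean in the derivation of (5) changes by at most $C$ times the square root of the conditional divergence. By Cauchy–Schwarz and the chain rule, (5) gains a term of expected norm at most $C\sqrt{nD_T(2n)}$. With Lemma 4, this gives

$$
\mathbb E\|z_{2n}-\bar F(z_n)\|\le C\sqrt{D_T(2n)/n}+o_n(1). \tag{14}
$$

Treat $\chi(\xi_t)$ as an extra feature coordinate that no head reads. The same estimate shows that the average score on $[T,2T)$ is within $C\sqrt{D_T(2T)/T}+o(1)$, in expectation, of $H(z_T)$, where

$$
H(z)=\int_1^2\bar\chi(\Psi_{\log u}z)\,du.
$$

The function $H$ is Lipschitz and $H(z^*)=\bar\chi(z^*)$. Telescope over the $k$ doublings preceding $T$, using (13) and (14). For every fixed $k$, with $C$ independent of $k$,

$$
\mathrm{control}\le C2^{-(1-\rho)k}+C\sum_{i=0}^k2^{-(1-\rho)i}\limsup_T\sqrt{\frac{D_T(2^{1-i}T)}{2^{-i}T}}. \tag{15}
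$$

**Step 3: upper bounds on control.** Since $D_T(t)\le D_T(2T)$, the sum in (15) is at most $\sqrt{\mathrm{cost}}\sum_{i\le k}2^{(\rho-1/2)i}$.

If $\rho<1/2$ or the cost is zero, let $k\to\infty$. If $\rho>1/2$ and $0<\mathrm{cost}\le1$, choose $2^k$ within a factor of two of $1/\mathrm{cost}$. Larger costs are covered by boundedness of $\chi$. This proves (a).

For a horizon-free method, every limit superior in (15) equals $\sqrt{\mathrm{cost}}$. Letting $k\to\infty$ proves the first assertion of (b).

**Step 4: full steering.** By (13), a fixed-time map of the flow has Lipschitz constant at most $1/4$ on $\mathcal K$. For small $s$, the corresponding steered map has constant at most $1/2$. The steered flow therefore has a unique equilibrium $z^{(s)}$, which attracts all of $\mathcal K$. The implicit function theorem gives

$$
z^{(s)}=z^*+s(I-A)^{-1}\partial_s\bar f(z^*;0)+O(s^2). \tag{16}
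$$

As in Step 4 of Appendix B.3, the steered summaries converge to $z^{(s)}$ along powers of two. The control is thus $|\bar\chi(z^{(s)};s)-\bar\chi(z^*)|$. It is at least $|s|/C$ when the derivative at zero is nonzero.

On a common text, induction over the layers shows that steered and unsteered activations differ by $O(|s|)$, uniformly in position. Each token therefore costs $O(s^2)$. This completes (b).

**Step 5: Prefix Steering.** Each steered token costs at most $\log(1/p_0)$. By Lemma 1(b), all later tokens together cost at most $C(1+\theta T)$. Hence $\mathrm{cost}\le C\theta$.

The actual summary at $\theta T$ tends to $z^{(s)}$, and generation is free afterward. By Lemmas 2(a) and 4, the expected score tends to $H(\Psi_{\log(1/\theta)}z^{(s)})$.

Put $x(\tau)=\Psi_\tau z^{(s)}-z^*$. Then $\dot x=(A-I)x+O(\|x\|^2)$, and (13) gives $\|x(\tau)\|\le C|s|e^{-(1-\rho)\tau}$. Variation of constants, dominated convergence and (16) yield

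$$
\lim_{\tau\to\infty}e^{(1-\rho)\tau}x(\tau)=\Big(\frac{s\,\ell_\rho(\partial_s\bar f(z^*;0))}{1-\rho}+O(s^2)\Big)v_\rho .
$$

For small $s\ne0$, the coefficient is nonzero and changes sign with $s$. Moreover,

$$
DH(z^*)v_\rho=D\bar\chi(z^*)v_\rho\int_1^2u^{\rho-1}\,du\ne0.
$$

The shift in the score is therefore a nonzero constant times $\theta^{1-\rho}(1+o(1))$ as $\theta\to0$. This proves (c). ∎

## Appendix C. Illustrative Example

We adapt the two-token example of [9] to show that the hypotheses can hold together. Take $\mathcal V=\{\pm1\}$ with embeddings $(\pm1,0)$. One head with zero queries and keys writes the average token $x$ into the second coordinate. The unembedding reads this coordinate after normalization, so the next token has mean

$$
g(x)=\tanh\!\big(bx/\sqrt{a+x^2}\big).
$$

Here $a>0$ comes from the normalization and $b>0$ is a free weight. The mean field is $\bar f(z)=\psi(0)\otimes(1,g(x))$, with $x=N_z(0)/Z_z(0)$.

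Choose $\rho=b/\sqrt a\in(0,1)\setminus\{1/2\}$. Since $|g(x)|\le\rho|x|$, the equilibrium $\psi(0)\otimes(1,0)$ is attracting. Its feedback operator has rank one, with eigenvalue $\rho$, right eigenvector $\psi(0)\otimes(0,1)$ and left eigenvector $z\mapsto N_z(0)$.

If $\rho>1/2$, then $r=1$ and the single-token value edit has positive margin. A prompt consisting of $+1$ tokens has $\Lambda\bar\Phi\ne0$. Steering the second coordinate after attention replaces $g(x)$ by $g(x+s)$. With $\chi$ equal to the current token, all the nondegeneracy conditions of Theorem 4 hold, on either side of the threshold. At $\rho=0.9$, for instance, Prefix Steering achieves control $\delta$ at cost of order $\delta^{10}$, compared with $\delta^2$ for full steering.

Adding heads and layers with zero output matrices preserves attraction and adds only zero eigenvalues. The argument of Step 4 in Appendix B.4 applies to any small perturbation of the weights. Under such a perturbation, the equilibrium, the operator $A$ and its isolated spectral projections vary continuously. The hypotheses therefore hold on open sets of weights at every depth, including networks in which every head has nonzero queries, keys and outputs.
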